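# A Short Proof of Strong and Converse Duality for Multiobjective Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper contains a short proof of the duality theorems of Wanka and Boţ for multiobjective problems with proper convex objective functions and a continuous cone-convex constraint function satisfying a Slater condition. The idea is to scalarize by a weighted sum plus a maximum and to perturb the objective values along with the arguments and the constraint. One subgradient of the resulting value function delivers all the dual variables, including strictly positive weights. Strong and converse duality are then two readings of the same statement. Converse duality concerns finite efficient dual values, and finiteness is automatic for two or more objectives. As in the original theorem, it yields a primal solution under an attainment or closedness assumption.

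**Key words:** multiobjective duality – conjugate duality – Pareto-efficiency – converse duality – augmented Chebyshev scalarization

**Mathematics Subject Classification:** 49N15, 90C25, 90C29

## 1 Introduction

In this paper we give a new proof of the duality between a convex multiobjective problem $(P)$ and the conjugate dual $(D)$ of Wanka and Boţ [10]. It covers the weak, strong and converse duality theorems [10, Theorems 3–5], the last two under the Slater condition used there. The only nontrivial result quoted is that a convex function has a subgradient at a relative interior point of its domain where it is finite. The proof applies it once.

From the literature on duals of this kind we mention the book [4] and the papers [2], [5] and [6]. The established argument has two stages. First one proves strong duality for the weighted sum problem, which in [10] rests on Fenchel–Rockafellar duality and the formula for the conjugate of a sum. For converse duality one then separates a dual value from the closed upper image of $(P)$, modifies the normal vector to make it strictly positive, and applies scalar duality to the new weights. This scheme goes back to Jahn [6]; see also [4, Chapter 4] and [5, Theorem 4].

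The main idea here is to make the weights part of the subgradient, so that the second stage disappears. The proof does not separate a point from the upper image, and does not need to establish that this set is convex. It also dispenses with the formula for the conjugate of a sum, the optimality conditions, and the auxiliary set $M$ of [10] with its two propositions.

The individual devices are known. The scalarizing function is of the augmented Chebyshev type of Steuer and Choo [9], and its linear term takes over the role of the modification of the normal vector in [10]. Nonlinear scalarizations are combined with conjugate duality in [3]. Multipliers of reference point problems give supporting hyperplanes of the upper image in [1] and [7]. The weak duality computation and the choice of the dual variables $q_j$ follow [10]. Our contribution is the combination of these devices into a single step that proves both strong and converse duality.

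In section 2 we state the problem and the assumptions. Section 3 treats the scalarized problem (Theorem 1). In section 4 we obtain weak and strong duality (Theorems 2 and 3), and in section 5 converse duality (Theorem 4).

Two conditions are used tacitly in [10] and are stated explicitly here: the constraint function is convex with respect to the ordering cone, and the efficient dual value in the converse theorem is finite. Section 6 shows that neither can be omitted, and that the second is automatic for two or more objectives.

## 2 Problem formulation

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper convex functions and $f=(f_1,\dots,f_m)^T$. Let $K\subseteq\mathbb R^k$ be a closed convex cone with nonempty interior and dual cone $K^*=\{q: q^T\kappa\ge0\ \ \forall\kappa\in K\}$. We write $y\leqq_K y'$ for $y'-y\in K$, and $\leqq$ for the componentwise order. The primal problem is

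$$(P)\qquad \operatorname*{v-min}_{x\in\mathcal A} f(x),\qquad \mathcal A=\{x\in\mathbb R^n: g(x)\leqq_K0\}.$$

Throughout, $g:\mathbb R^n\to\mathbb R^k$ is continuous and *$K$-convex*, that is, the set $\{(x,y):g(x)\leqq_K y\}$ is convex. In [10] the components of $g$ are finite and convex, hence continuous, and $K$-convexity is what makes the perturbation function used there convex.

We denote by $e_1,\dots,e_m$ the unit vectors of $\mathbb R^m$, by $e$ their sum, and by $\varphi^*(p)=\sup_x\{p^Tx-\varphi(x)\}$ the conjugate of a function $\varphi$. The *upper image* of $(P)$ is

$$\mathcal P=f(\mathcal A)+\mathbb R^m_+=\{b\in\mathbb R^m: f(x)\leqq b\text{ for some }x\in\mathcal A\}.$$

**Definition 1.** *A point $\bar x\in\mathcal A$ is properly efficient for $(P)$ if it minimizes $\mu^Tf$ over $\mathcal A$ for some $\mu\in\operatorname{int}\mathbb R^m_+$.*

The Slater condition of [10] reads as follows.

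> $(CQ)$ There is $x'\in\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}f_i)$ with $g(x')\in-\operatorname{int}K$.

We shall use the following form of the supporting hyperplane theorem [8, Theorems 6.4, 7.2 and 23.4].

> $(S)$ Let $\Phi:\mathbb R^d\to[-\infty,+\infty]$ be convex with $\Phi(0)$ finite. Suppose that for each $\xi\in\operatorname{dom}\Phi=\{\Phi<+\infty\}$ there is $\varepsilon>0$ with $-\varepsilon\xi\in\operatorname{dom}\Phi$. Then there is $\eta\in\mathbb R^d$ such that $\Phi(\xi)\ge\Phi(0)+\eta^T\xi$ for all $\xi$.

## 3 Duality for the scalarized problem

Assume $(CQ)$, and fix $a\in\mathbb R^m$ and $\mu\in\operatorname{int}\mathbb R^m_+$ such that

$$\mu^Ta\le\mu^Tf(x)\qquad\forall x\in\mathcal A. \tag{1}$$

Later $a$ will be a properly efficient primal value or an efficient dual value. We consider the scalarized problem

$$r=\inf\{\psi(w): a+w\in\mathcal P\},\qquad \psi(w)=\mu^Tw+\max_i w_i .$$

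Since $f(x')\in\mathcal P$, we have $r<+\infty$. If $a+w\in\mathcal P$, then $\mu^Tw\ge0$ by (1), so $0\le\max_iw_i\le\psi(w)$. Hence $r\ge0$. If $r=0$, then for every $\varepsilon>0$ some such $w$ satisfies $w\leqq\varepsilon e$, so $a+\varepsilon e\in\mathcal P$. Thus

$$0\le r<+\infty,\qquad\text{and}\qquad r=0\ \Longrightarrow\ a\in\operatorname{cl}\mathcal P. \tag{2}$$

**Theorem 1.** *Under $(CQ)$ and (1) there are $\lambda\in\operatorname{int}\mathbb R^m_+$, $p_1,\dots,p_m\in\mathbb R^n$ and $q_0\in K^*$ such that*

$$\lambda^Ta+r\le-\sum_{i=1}^m\lambda_if_i^*(p_i)-(q_0^Tg)^*\Big(-\sum_{i=1}^m\lambda_ip_i\Big). \tag{3}$$

**Proof.** For $u=(u_1,\dots,u_m)\in(\mathbb R^n)^m$, $y\in\mathbb R^k$ and $z\in\mathbb R^m$ let

$$\Phi(u,y,z)=\inf_{x,w}\big\{\psi(w):\ f_i(x+u_i)\le a_i+w_i+z_i\ \ (i=1,\dots,m),\ \ g(x)\leqq_Ky\big\}.$$

The objective and the constraints are jointly convex in all variables, so $\Phi$ is convex. Moreover, $\Phi(0)=r$.

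Since $w$ may be taken large, $(u,y,z)\in\operatorname{dom}\Phi$ exactly when some $x$ satisfies $x+u_i\in\operatorname{dom}f_i$ for all $i$ and $g(x)\leqq_Ky$. Given such an $x$, put $x_\varepsilon=x'+\varepsilon(x'-x)$. By $(CQ)$ and the continuity of $g$, for small $\varepsilon>0$,

$$x_\varepsilon-\varepsilon u_i=x'+\varepsilon\big(x'-(x+u_i)\big)\in\operatorname{dom}f_i\quad(i=1,\dots,m),\qquad g(x_\varepsilon)+\varepsilon y\in-K.$$

Hence $-\varepsilon(u,y,z)\in\operatorname{dom}\Phi$. By $(S)$ there are $\pi_i\in\mathbb R^n$, $q_0\in\mathbb R^k$ and $\lambda\in\mathbb R^m$ with

$$\Phi(u,y,z)\ge r+\sum_{i=1}^m\pi_i^Tu_i-q_0^Ty-\lambda^Tz\qquad\forall (u,y,z).$$

Take arbitrary $w\in\mathbb R^m$, $\kappa\in K$, $x_i\in\operatorname{dom}f_i$ and $x\in\mathbb R^n$, and substitute

$$u_i=x_i-x,\qquad y=g(x)+\kappa,\qquad z_i=f_i(x_i)-a_i-w_i.$$

Then $\Phi(u,y,z)\le\psi(w)$, and therefore

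$$\lambda^Ta+r\le\big[\psi(w)-\lambda^Tw\big]+q_0^T\kappa+\sum_{i=1}^m\big[\lambda_if_i(x_i)-\pi_i^Tx_i\big]+\Big[q_0^Tg(x)+\sum_{i=1}^m\pi_i^Tx\Big]. \tag{4}$$

The terms on the right depend on separate variables, so each of them is bounded below. For $q_0^T\kappa$ this means $q_0\in K^*$. For $w=-\tau e_j$ with $\tau>0$, the first bracket is at most $\tau(\lambda_j-\mu_j)$, so $\lambda_j\ge\mu_j>0$.

Now put $p_i=\pi_i/\lambda_i$, $w=0$ and $\kappa=0$. Taking the infimum in (4) over $x_1,\dots,x_m$ and $x$ gives (3). □

**Remark 1.** The same proof works for $\psi(w)=\mu^Tw$. In that case (4) forces $\lambda=\mu$, and (3) is the nontrivial inequality in the scalar duality theorem [10, Theorem 1]. The term $\max_iw_i$ is added in order to gain the implication in (2).

## 4 The multiobjective dual problem

The dual problem introduced in [10] is

$$(D)\qquad\operatorname*{v-max}_{(p,q,\lambda,t)\in\mathcal B}h(p,q,\lambda,t),$$

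where $h=(h_1,\dots,h_m)^T$,

$$h_j(p,q,\lambda,t)=-f_j^*(p_j)-(q_j^Tg)^*\Big(-\frac1{m\lambda_j}\sum_{i=1}^m\lambda_ip_i\Big)+t_j,$$

the variables are $p_j\in\mathbb R^n$, $q_j\in\mathbb R^k$ and $\lambda,t\in\mathbb R^m$, and

$$\mathcal B=\Big\{(p,q,\lambda,t):\ \lambda\in\operatorname{int}\mathbb R^m_+,\ \ \sum_{j=1}^m\lambda_jq_j\in K^*,\ \ \lambda^Tt=0\Big\}.$$

The conjugate of a proper function never takes the value $-\infty$, so $h_j<+\infty$ on $\mathcal B$.

**Definition 2.** *A point of $\mathcal B$ with objective value $\bar a$ is efficient for $(D)$ if no $b\in h(\mathcal B)$ satisfies $\bar a\leqq b$ and $\bar a\ne b$.*

We begin with weak duality.

**Theorem 2.** *For all $x\in\mathcal A$ and $(p,q,\lambda,t)\in\mathcal B$,*

$$\lambda^Th(p,q,\lambda,t)\le\lambda^Tf(x). \tag{5}$$

*In particular, $f(x)\leqq h(p,q,\lambda,t)$ implies $f(x)=h(p,q,\lambda,t)$.*

**Proof.** By the definition of the conjugate,

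$$h_j(p,q,\lambda,t)\le f_j(x)-p_j^Tx+q_j^Tg(x)+\frac1{m\lambda_j}\sum_{i=1}^m\lambda_ip_i^Tx+t_j.$$

Multiply by $\lambda_j$ and sum over $j$. The terms containing $p$ cancel, $\lambda^Tt=0$, and $(\sum_j\lambda_jq_j)^Tg(x)\le0$. This proves (5). If $f(x)\leqq h(p,q,\lambda,t)$, then both vectors are finite, and (5) forces equality because all $\lambda_j>0$. □

The next proposition restates Theorem 1 in terms of $(D)$. Both remaining theorems follow from it.

**Proposition 1.** *Assume $(CQ)$, and let $a\in\mathbb R^m$ satisfy (1) for some $\mu\in\operatorname{int}\mathbb R^m_+$. Then $a+se\in h(\mathcal B)$ for some $s\ge0$, where $s=0$ only if $a\in\operatorname{cl}\mathcal P$.*

**Proof.** Take $\lambda$, $p$ and $q_0$ from Theorem 1, and put $q_j=q_0/(m\lambda_j)$ and $b=h(p,q,\lambda,0)$. Then $\sum_j\lambda_jq_j=q_0\in K^*$. Since $(c\varphi)^*(cv)=c\,\varphi^*(v)$ for $c>0$, the right-hand side of (3) equals $\lambda^Tb$. Hence $b$ is finite and $\lambda^T(b-a)\ge r$. Define

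$$s=\frac{\lambda^T(b-a)}{\lambda^Te},\qquad t=a+se-b.$$

Then $\lambda^Tt=0$, so $(p,q,\lambda,t)\in\mathcal B$, and $h(p,q,\lambda,t)=b+t=a+se$. Since $s\ge r/\lambda^Te$, the assertions about $s$ follow from (2). □

Strong duality is now immediate.

**Theorem 3.** *Assume $(CQ)$, and let $\bar x$ be properly efficient for $(P)$. Then $(D)$ has an efficient solution $(\bar p,\bar q,\bar\lambda,\bar t)$ with $h(\bar p,\bar q,\bar\lambda,\bar t)=f(\bar x)$.*

**Proof.** By Definition 1, $a=f(\bar x)$ satisfies (1) for some $\mu$, and $a$ is finite because $\mu^Ta\le\mu^Tf(x')<+\infty$. Proposition 1 gives a point of $\mathcal B$ with value $f(\bar x)+se$, where $s\ge0$. By Theorem 2, $s=0$ and this point is efficient. □

## 5 The converse duality

For the converse we apply Proposition 1 to a dual value. The attainment condition of [10], for a given $\lambda\in\operatorname{int}\mathbb R^m_+$, is the following.

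> $(C)$ If $\inf_{x\in\mathcal A}\lambda^Tf(x)>-\infty$, then this infimum is attained.

**Theorem 4.** *Assume $(CQ)$. Let $(\bar p,\bar q,\bar\lambda,\bar t)$ be efficient for $(D)$, with finite value $\bar a=h(\bar p,\bar q,\bar\lambda,\bar t)$; finiteness is automatic if $m\ge2$.*

*(a) We have $\bar a\in\operatorname{cl}(f(\mathcal A)+\mathbb R^m_+)$ and*

$$\bar\lambda^T\bar a=\inf_{x\in\mathcal A}\bar\lambda^Tf(x). \tag{6}$$

*If $(C)$ holds for $\bar\lambda$, then there is a properly efficient $\bar x_{\bar\lambda}$ with $\bar\lambda^T\big(f(\bar x_{\bar\lambda})-\bar a\big)=0$.*

*(b) If $f(\mathcal A)+\mathbb R^m_+$ is closed, then there is a properly efficient $\bar x$ with $f(\bar x)=\bar a$. In particular, $\bar\lambda^Tf(\bar x)=\bar\lambda^Tf(\bar x_{\bar\lambda})$ for every $\bar x_{\bar\lambda}$ as in (a).*

**Proof.**

(a) By (5), condition (1) holds for $a=\bar a$ and $\mu=\bar\lambda$. Proposition 1 gives $\bar a+se\in h(\mathcal B)$ with $s\ge0$. Efficiency forces $s=0$, so $\bar a\in\operatorname{cl}\mathcal P$.

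The inequality $\bar\lambda^Tb\ge\inf_{\mathcal A}\bar\lambda^Tf$ holds for all $b\in\mathcal P$, hence also for $b=\bar a$. Together with (5) this proves (6). Under $(C)$, take for $\bar x_{\bar\lambda}$ a point attaining the infimum in (6).

(b) Now $\bar a\in\mathcal P$, so $f(\bar x)\leqq\bar a$ for some $\bar x\in\mathcal A$. Theorem 2 gives $f(\bar x)=\bar a$, and $\bar x$ is properly efficient by (6). □

**Remark 2.**

(a) Theorems 2, 3 and 4 contain Theorems 3, 4 and 5 of [10], respectively. The parenthetical claim about $m\ge2$, which the proof does not use, is verified in section 6.2.

(b) In [10] condition $(C)$ is assumed for every $\lambda\in\operatorname{int}\mathbb R^m_+$. Here it is needed only for $\bar\lambda$, and only for the last assertion of (a). Converse duality under a closedness assumption alone is already known for related duals (cf. [4, Chapter 4]).

## 6 Some special cases

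This section is not needed for the proofs above. It shows that the two conditions made explicit in this paper belong to any correct reading of the theorems in [10].

### 6.1 Special case I: constraints that are not $K$-convex

Convexity of the components of $g$ implies $K$-convexity if $\mathbb R^k_+\subseteq K$, and affine maps are $K$-convex for every $K$. For a general cone, convexity of the components is not enough.

Let $n=m=k=1$, $f(x)=x^2$, $g(x)=x^2-1$ and $K=-\mathbb R_+$. Then $\mathcal A=\{x:|x|\ge1\}$, both $(CQ)$ and $(C)$ hold, and $\mathcal P=[1,+\infty)$. Dual feasibility requires $q\le0$ and $t=0$, and $(qg)^*\equiv+\infty$ for $q<0$. The only finite dual value is therefore $0$, obtained for $p=q=0$. Both strong and converse duality fail.

### 6.2 Special case II: infinite dual values

Let $m\ge2$, and suppose that $h_j=-\infty$ at some point of $\mathcal B$. We show that this point is not efficient.

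If another component $h_i$ is finite, we raise $t_i$ by $1/\lambda_i$ and lower $t_j$ by $1/\lambda_j$. This gives a better feasible point.

If all components equal $-\infty$, we choose $p_1$ with $f_1^*(p_1)$ finite, which is possible because $f_1$ is proper and convex [8, Theorem 12.2]. We put $p_2=-p_1$, $p_i=0$ for $i>2$, $q=0$, $\lambda=e$ and $t=0$. This point is feasible and has $h_1=-f_1^*(p_1)\in\mathbb R$, so it is again better.

For $m=1$ an efficient value equals $-\infty$ only if $h\equiv-\infty$ on $\mathcal B$. This happens for $f(x)=x$, $g\equiv-1$ and $K=\mathbb R_+$. Such a value cannot belong to $\operatorname{cl}\mathcal P\subseteq\mathbb R$, so it has to be excluded from the converse theorem.
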